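# Generic robustness and linearization of the metric subregularity modulus

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies the metric subregularity modulus of a set-valued mapping, at a prescribed point of its graph, as a function of an additive linear perturbation. For every closed-graph mapping between Banach spaces, we determine the modulus of robust subregularity and prove that it equals the ordinary modulus for all perturbations outside a meager set. In finite dimensions, Gfrerer's first-order sufficient condition for subregularity is therefore generically necessary, and the modulus of a proto-differentiable mapping is generically given by a point-based formula. For the sum of a $C^1$ mapping and a mapping with closed convex graph, still in finite dimensions, the modulus is finite and equals that of the linearization outside a countably rectifiable set of codimension one. In particular, the end set formula for finite linear systems holds for every continuous linear semi-infinite system after almost every common shift of its coefficient vectors. We also decide when the convex hull of the active coefficients determines the modulus of such a system, and we compute the radius of robust subregularity in finite dimensions.

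**Keywords** Metric subregularity · Calmness modulus · Genericity · Semi-infinite systems · Radius theorems

**Mathematics Subject Classification** 49J53 · 90C31 · 90C34 · 49K40

## 1 Introduction

In this paper we ask how often metric subregularity behaves like metric regularity. The latter survives small perturbations, and its modulus is unaffected by higher-order terms. Both statements fail for subregularity, and so does the rule

$$\text{modulus of a system}=\text{modulus of its linearization}.\tag{1}$$

Our aim is to measure the set of data on which these failures occur.

We deal with a mapping $F:X\rightrightarrows Y$ between Banach spaces. Its graph is always assumed to be closed, and the reference point of $\operatorname{gph}F$ is placed at $(0,0)$. The *subregularity modulus* $\operatorname{subreg}F$ is the infimum of those $\kappa>0$ for which there is $r>0$ with

$$d(x,F^{-1}(0))\le\kappa\|y\|\quad\text{for all }(x,y)\in\operatorname{gph}F,\ \|x\|<r.\tag{2}$$

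Let $\mathcal L$ be the space of bounded linear operators from $X$ to $Y$. The *robust subregularity modulus* $\operatorname{rob}F$ is the infimum of those $\kappa>0$ for which there is $r>0$ such that (2) holds, with the same $\kappa$ and $r$, for all mappings $F+A$ with $A\in\mathcal L$ and $\|A\|<r$. The mapping is subregular, or robustly subregular, when the corresponding modulus is finite. We write

$$\mathcal S(A):=\operatorname{subreg}(F+A),\qquad\mathcal R(A):=\operatorname{rob}(F+A).$$

By definition, $\mathcal S\le\mathcal R$ and $\mathcal R$ is upper semicontinuous.

**Remark 1** These perturbations keep the reference point feasible, and in an inequality system they keep all active constraints active. Sard-type theorems (see [15]) concern generic right-hand sides, and so they give no information at a prescribed point.

Robust subregularity, together with the continuity of $\mathcal S$, was introduced by Camacho, Cánovas, López and Parra [3] for finite linear inequality systems. They computed the robust modulus and its radius. They also recorded [3, Remark 2] the problem of finding a point-based formula for the ordinary modulus of semi-infinite systems. Our main results are the following.

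- For every closed-graph mapping, $\operatorname{rob}F$ is the larger of $\operatorname{subreg}F$ and a limit of metric regularity moduli. It is also the largest modulus that higher-order terms can produce (Theorem 2).
- For every closed-graph mapping, $\mathcal S=\mathcal R$ outside a meager subset of $\mathcal L$ (Theorem 3). For proto-differentiable mappings in finite dimensions, this gives a generically exact point-based formula for $\mathcal S$ (Theorem 4).
- In finite dimensions, rule (1) holds outside a set of codimension one for convex-graph mappings and for $C^1$ conic systems (Theorem 5). No constraint qualification or semialgebraicity is needed.
- For continuous linear semi-infinite systems, the end set formula holds after almost every common shift of the coefficient vectors. We also find the smallest and largest moduli compatible with a given convex hull of active coefficients (Theorem 6).

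The closest earlier work on general mappings is that of Gfrerer [11]. He gave a first-order sufficient condition for subregularity and showed that, when it fails, a smooth perturbation with zero derivative can destroy the property. Radii for smooth and Lipschitz perturbations were then studied in [6, 12]. The authors of [12] point out that none of the known dual constants equals the modulus in general, and that linear perturbations seem unsuitable for a radius theory of subregularity. Uniform subregularity of parametric constraint systems is treated in [13], which also contains modulus formulae involving nearby points. The stability of subregularity for metrically regular or strongly subregular mappings is studied in [20].

For convex inequalities, the qualitative stability of error bounds under linear perturbations was characterized in [17]. Estimates of the modulus for finitely many smooth inequalities appear in [5]. The end set of the subdifferential gives a lower bound, which is exact under additional regularity conditions [16], and second-order conditions are used in [2] to obtain exact formulae for smooth convex systems. Genericity results such as [1] concern closedness of linear images of cones, rather than the value of a modulus.

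The paper is organized as follows. Section 2 collects notation and known results. Section 3 works in Banach spaces, and Sect. 4 derives the point-based formulae and the linearization theorem. Section 5 treats semi-infinite systems. Section 6 computes the radius of robust subregularity and gives a quantitative form of the semi-infinite result. Section 7 contains the conclusions.

## 2 Preliminaries

The closed unit ball is $\mathbb B$. The dual norm, its ball and its distance are $\|\cdot\|_*$, $\mathbb B_*$ and $d_*$. A prime denotes transposition, and $\sigma_C$ is the support function of $C$. We agree that $1/0=+\infty$, $1/(+\infty)=0$, $\inf\emptyset=+\infty$ and $\sup\emptyset=0$.

A set is *$k$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^k$. We call a subset of a $d$-dimensional space *thin* if it is $(d-1)$-rectifiable. Thin sets have Hausdorff dimension at most $d-1$, and hence Lebesgue measure zero.

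For $g:X\to Y$ with $g(0)=0$, put $Z_g:=(F+g)^{-1}(0)$ and $Z:=F^{-1}(0)$. Since $0\in Z_g$,

$$d(x,Z_g)=d(x,Z_g\cap2\|x\|\mathbb B)\le\|x\|.\tag{3}$$

We call $g$ a *higher-order term* if $g(0)=0$ and its Lipschitz constant on $r\mathbb B$ tends to zero with $r$. By (3), $\operatorname{subreg}(F+g)$ depends only on the values of $g$ near $0$. Composing $g$ with the radial retraction onto a small ball, we may therefore assume that its global Lipschitz constant is as small as we wish.

The *metric regularity modulus* $\operatorname{reg}F(\hat x,\hat y)$ at $(\hat x,\hat y)\in\operatorname{gph}F$ is the infimum of those $\kappa$ such that

$$d(x,F^{-1}(w))\le\kappa\|y-w\|$$

for all $(x,y)\in\operatorname{gph}F$ near $(\hat x,\hat y)$ and all $w$ near $\hat y$. The *strong subregularity modulus* $\operatorname{ssubreg}F$ is defined by (2) with $\|x\|$ on the left-hand side.

In finite dimensions, $N_\Omega(z)$ denotes the limiting normal cone [19]. The directional normal cone $N_\Omega(0;z)$ consists of all limits of vectors $\zeta_k\in N_\Omega(t_kz_k)$ with $t_k\downarrow0$ and $z_k\to z$. Its graph, as a mapping of $z$, is closed. The *graphical derivative* $DF$ is the mapping whose graph is the tangent cone to $\operatorname{gph}F$ at the origin. We say that $F$ is *proto-differentiable* if $d(tz,\operatorname{gph}F)=o(t)$ as $t\downarrow0$ for every $z\in\operatorname{gph}DF$. Convex-graph mappings and semialgebraic mappings have this property.

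The next theorem gathers the extended Lyusternik–Graves theorem and Mordukhovich's criterion; see [7, 9, 12].

**Theorem 1** *Let $(x,y)\in\operatorname{gph}F$.*

(i) *If $\operatorname{reg}F(x,y)\le\kappa$, $g$ is $\lambda$-Lipschitz and $\kappa\lambda<1$, then $\operatorname{reg}(F+g)(x,y+g(x))\le\kappa/(1-\kappa\lambda)$.*

(ii) *In finite dimensions,*

$$1/\operatorname{reg}F(x,y)=\inf\{\|u^*\|_*\mid(u^*,-v^*)\in N_{\operatorname{gph}F}(x,y),\ \|v^*\|_*=1\}.$$

The *end set* [14] of a compact convex set $C$ is

$$\operatorname{end}C:=\{c\in C\mid\mu c\notin C\text{ for all }\mu>1\}.$$

The following fact is known (see the account in [16]). We include a proof for arbitrary norms.

**Lemma 1** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. The least $\kappa\ge0$ such that $d(u,\{\sigma_C\le0\})\le\kappa\max\{\sigma_C(u),0\}$ for all $u$ is $1/d_*(0,\operatorname{end}C)$.*

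*Proof* The two sides are the support functions of $(\operatorname{cone}C)\cap\mathbb B_*$ and of the compact convex set $\kappa[0,1]C$. The inequality therefore says that the first set lies in the second. Ray by ray, this means that every point of $\operatorname{end}C$ has norm at least $1/\kappa$. □

## 3 Robust subregularity in Banach spaces

For $\varepsilon>0$, consider the open set

$$\Gamma_\varepsilon:=\{(x,y)\mid0<\|x\|<\varepsilon,\ \|y\|<\varepsilon\|x\|\}.$$

**Definition 1** The *critical regularity modulus* of $F$ is

$$\operatorname{creg}F:=\inf_{\varepsilon>0}\ \sup\{\operatorname{reg}F(x,y)\mid(x,y)\in\operatorname{gph}F\cap\Gamma_\varepsilon\}.$$

The idea of looking only at this part of the graph comes from [11].

### 3.1 Two lemmas

The first lemma is a standard use of Ekeland's principle (cf. [15]).

**Lemma 2** *Let $\kappa>\operatorname{creg}F$. For all sufficiently small $\delta>0$, the following holds. If $g$ is $\delta$-Lipschitz, $g(0)=0$, $(x,y)\in\operatorname{gph}(F+g)$, $\|x\|<\delta$ and $\|y\|,\|w\|\le\delta\|x\|$, then*

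$$d(x,(F+g)^{-1}(w))\le\kappa\|y-w\|.$$

*Proof* Choose $\kappa_0\in(0,\kappa)$ and $\varepsilon>0$ such that $\operatorname{reg}F\le\kappa_0$ on $\operatorname{gph}F\cap\Gamma_\varepsilon$. Let $\delta$ satisfy

$$3\delta<\varepsilon,\qquad4\kappa\delta\le1,\qquad\kappa_0/(1-\kappa_0\delta)<\kappa.$$

We may assume $y\ne w$, so that $x\ne0$. Put $\rho:=\kappa\|y-w\|\le\|x\|/2$ and $y_t:=w+t(y-w)$. The set

$$P:=\{(u,t)\in X\times[0,1]\mid y_t\in(F+g)(u)\}$$

is complete for the metric $d((u,t),(z,s)):=\max\{\|u-z\|/\rho,|t-s|\}$.

Apply Ekeland's principle to the function $(u,t)\mapsto t$, starting from $(x,1)$. We obtain $(z,s)\in P$ with $\|z-x\|\le\rho$ and

$$d((u,t),(z,s))>s-t\quad\text{for all }(u,t)\in P\setminus\{(z,s)\}.\tag{4}$$

We have $\|x\|/2\le\|z\|<\varepsilon$ and $\|y_s-g(z)\|\le\delta\|x\|+\delta\|z\|\le3\delta\|z\|$. Thus $(z,y_s-g(z))\in\operatorname{gph}F\cap\Gamma_\varepsilon$, and Theorem 1(i) gives $\operatorname{reg}(F+g)(z,y_s)<\kappa$.

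If $s>0$, then for $t$ slightly below $s$ there is $(u,t)\in P$ with $\|u-z\|\le\rho(s-t)$, contradicting (4). Hence $s=0$ and $w\in(F+g)(z)$. □

The second lemma goes in the opposite direction. Away from the origin, a small linear operator acts almost like a change of the right-hand side. The error is removed by the iteration of Banach's open mapping theorem, for which a dense set of operators is enough. Put

$$\mathcal E_{\kappa,r}:=\{A\in\mathcal L\mid(2)\text{ holds for }F+A\}.$$

**Lemma 3** *If $\operatorname{cl}\mathcal E_{\kappa,r}$ contains all operators of rank at most one and of sufficiently small norm, then $\operatorname{creg}F\le\kappa$.*

*Proof* Fix $\kappa_1>\kappa$. Take $\delta\in(0,r)$ so small that $q:=2\kappa_1\delta<1$ and the hypothesis covers all norms below $\delta$. We claim that, if $(x,y)\in\operatorname{gph}F$ and $(x,w)\in\Gamma_\delta$, there is $(x^+,y^+)\in\operatorname{gph}F$ with

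$$\|x^+-x\|\le\kappa_1\|y-w\|,\qquad\|y^+-w\|\le q\|y-w\|.\tag{5}$$

We may assume $\rho:=\|y-w\|>0$. Choose $\xi\in X^*$ with $\xi(x)=1$ and $\|\xi\|_*=1/\|x\|$. The operator $-\xi(\cdot)w$ has norm below $\delta$ and sends $x$ to $-w$. Hence there is $A\in\mathcal E_{\kappa,r}$ with $\|A\|<\delta$ for which $\eta:=\|Ax+w\|$ satisfies

$$\kappa(\rho+\eta)<\kappa_1\rho,\qquad\eta\le\kappa_1\delta\rho.$$

Since $d(x,Z_A)\le\kappa\|y+Ax\|<\kappa_1\rho$, there is $x^+\in Z_A$ with $\|x^+-x\|\le\kappa_1\rho$. Then $y^+:=-Ax^+$ belongs to $F(x^+)$, and $\|y^+-w\|\le\delta\kappa_1\rho+\eta\le q\rho$. This proves (5).

Now let $(\hat x,\hat y)\in\operatorname{gph}F\cap\Gamma_\delta$. If $(x,y)\in\operatorname{gph}F$ is close enough to $(\hat x,\hat y)$ and $w$ is close enough to $\hat y$, then

$$\Big(x+\frac{\kappa_1\|y-w\|}{1-q}\,\mathbb B\Big)\times\{w\}\subset\Gamma_\delta.$$

We can therefore iterate (5), and all iterates stay in this ball. They form a Cauchy sequence, whose limit belongs to $F^{-1}(w)$ because the graph is closed. Thus $\operatorname{reg}F(\hat x,\hat y)\le\kappa_1/(1-2\kappa_1\delta)$. Let $\delta\downarrow0$, and then $\kappa_1\downarrow\kappa$. □

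### 3.2 The robust modulus and its generic exactness

**Theorem 2** *Let $F$ be a closed-graph mapping between Banach spaces.*

(i) *We have*

$$\operatorname{rob}F=\max\{\operatorname{subreg}F,\operatorname{creg}F\},\tag{6}$$

*and this number is finite if and only if $\operatorname{creg}F$ is finite.*

(ii) *The value of $\operatorname{rob}F$ is unchanged if, in its definition, we admit only operators of rank at most one. It is also unchanged if we admit all mappings $g$ with $g(0)=0$ and Lipschitz constant below $r$.*

(iii) *$\operatorname{rob}F=\max\{\operatorname{subreg}(F+g)\mid g\text{ is a higher-order term}\}$.*

*Proof* (i) and (ii). If $\kappa>\operatorname{creg}F$, then Lemma 2 and (3) give $\operatorname{subreg}F\le\max\{\kappa,1/\delta\}$. So the maximum in (6) is finite exactly when $\operatorname{creg}F$ is. By Lemma 3, this maximum is at most the rank-one version of $\operatorname{rob}F$. It remains to show that it is at least the Lipschitz version.

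Let $\kappa$ exceed the maximum. Take $\delta$ as in Lemma 2 and such that (2) holds with $r=\delta$. Let $g$ be $\lambda$-Lipschitz, with $\lambda\le\delta$ and $g(0)=0$. Let $(x,y)\in\operatorname{gph}(F+g)$ with $\|x\|<\delta/2$.

If $\|y\|\le\delta\|x\|$, Lemma 2 gives $d(x,Z_g)\le\kappa\|y\|$. Suppose now that $\|y\|>\delta\|x\|$. From $y-g(x)\in F(x)$ we get

$$d(x,Z)\le\kappa(\|y\|+\lambda\|x\|).$$

For each $z\in Z$ with $\|z\|\le2\|x\|$, Lemma 2 applied to $(z,g(z))$ gives $d(z,Z_g)\le2\kappa\lambda\|x\|$. Hence, by (3),

$$d(x,Z_g)\le\kappa\|y\|+3\kappa\lambda\|x\|\le\kappa(1+3\lambda/\delta)\|y\|.$$

Letting $\lambda\downarrow0$ completes the argument.

(iii) By (ii), $\operatorname{subreg}(F+g)\le\operatorname{rob}F$ for every higher-order term. By (6), it suffices to find one with $\operatorname{subreg}(F+g)\ge\operatorname{creg}F$, assuming $\operatorname{creg}F>0$. We use a quantitative bump construction in the spirit of [11].

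Take positive numbers $\kappa_k$ strictly increasing to $\operatorname{creg}F$. Choose $(x_k,y_k)\in\operatorname{gph}F\cap\Gamma_{1/k}$ with $\operatorname{reg}F(x_k,y_k)>\kappa_k$, in such a way that $t_k:=\|x_k\|$ satisfies $t_{k+1}\le t_k/4$. There exist $(u_k,v_k)\in\operatorname{gph}F$ and $w_k$ with

$$\|u_k-x_k\|\le t_k/8,\qquad\|w_k\|\le t_k/k,$$

$$\kappa_k\|v_k-w_k\|<\min\{t_k/8,\ d(u_k,F^{-1}(w_k))\}.$$

Let $\chi$ be $4$-Lipschitz, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Define

$$g(x):=-\sum_k\chi(\|x-x_k\|/t_k)\,w_k.$$

The supports of the terms are disjoint and miss the origin, and the $k$-th term is $(4/k)$-Lipschitz. So $g$ is a higher-order term.

On $u_k+(t_k/8)\mathbb B$ we have $g=-w_k$. Therefore $v_k-w_k\in(F+g)(u_k)$ and $d(u_k,Z_g)>\kappa_k\|v_k-w_k\|$. Since $u_k\to0$, the assertion follows. □

Formula (6) and the density allowed in Lemma 3 give the genericity theorem.

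**Theorem 3** *For every closed-graph mapping between Banach spaces, the set $\{A\in\mathcal L\mid\mathcal S(A)<\mathcal R(A)\}$ is meager. For $A$ outside this set, $F+A$ is subregular if and only if $\operatorname{creg}(F+A)<+\infty$, and no higher-order term increases its modulus.*

*Proof* Suppose $\mathcal S(A)<\kappa<\mathcal R(A)$ with $\kappa$ rational. Then $A\in\mathcal E_{\kappa,1/k}$ for some $k\in\mathbb N$, and $\operatorname{creg}(F+A)>\kappa$ by (6). Lemma 3, applied to $F+A$, shows that $A$ is not an interior point of $\operatorname{cl}\mathcal E_{\kappa,1/k}$.

The set in question is thus covered by the boundaries of countably many closed sets, each of which is nowhere dense. The remaining assertions follow from Theorem 2. □

For convex graphs, robustness has only two possible causes. This extends the criterion of [3, Theorem 5].

**Corollary 1** *A mapping with closed convex graph between Banach spaces is robustly subregular if and only if it is metrically regular or strongly subregular at $(0,0)$.*

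*Proof* We always have $\operatorname{creg}F\le\operatorname{reg}F(0,0)$. Strong subregularity means that the graph misses some $\Gamma_\varepsilon$, and then $\operatorname{creg}F=0$. This proves sufficiency.

Conversely, suppose that $\operatorname{creg}F<+\infty$ and the graph meets every $\Gamma_\delta$. Lemma 2 with $g=0$ shows that the range of $F$ contains a ball around $0$. The Robinson–Ursescu theorem [9] then gives metric regularity. □

For finite linear systems, local boundedness of $\mathcal S$ already implies robustness [3, Theorem 5]. This fails in general.

**Example 1** Let $F(x):=\mathbb R\setminus(x^2,2x^2)$ for $x\in\mathbb R$. For each $A$, every $x$ near $0$ belongs to $Z_A$, so $\mathcal S\equiv0$. For $A=-\alpha$ with $\alpha>0$, the point $2\alpha/3$ has distance $\alpha/6$ from $Z_A$ and residual $2\alpha^2/9$. Hence $\operatorname{rob}F=+\infty$.

## 4 Point-based formulae and linearization

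In this section $X=\mathbb R^n$ and $Y=\mathbb R^m$, with arbitrary norms. For a mapping $H$ whose graph is a closed cone, $\mathcal S_H$ and $\mathcal R_H$ denote the functions $\mathcal S$ and $\mathcal R$ associated with $H$.

By homogeneity, $\mathcal S_H(A)\le\kappa$ means that for each $(u,v)\in\operatorname{gph}H$ there is $z$ with $-Az\in H(z)$ and $\|u-z\|\le\kappa\|v+Au\|$. This condition passes to limits in $A$, by compactness. Hence $\mathcal S_H$ is lower semicontinuous.

### 4.1 A generically exact formula

Define

$$\gamma_F(A):=\inf\big\{\|u^*+A'v^*\|_*\ \big|\ (u^*,-v^*)\in N_{\operatorname{gph}F}(0;(u,-Au)),\ \|u\|=\|v^*\|_*=1\big\}.$$

The infimum is attained when it is finite. The inequality $\gamma_F(A)>0$ is Gfrerer's sufficient condition [11] for the subregularity of $F+A$.

**Theorem 4** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph, and let $H:=DF$.*

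(i) *For all $A$, we have $\operatorname{creg}(F+A)=1/\gamma_F(A)$. Thus $\gamma_F(A)>0$ characterizes the robust subregularity of $F+A$. For $A$ outside a meager set, it also characterizes its subregularity.*

(ii) *We have $\mathcal S_H\le\mathcal S$. If $F$ is proto-differentiable, then for all $A$,*

$$\mathcal R(A)=\max\{\mathcal S_H(A),\ 1/\gamma_F(A)\}.\tag{7}$$

(iii) *If $F$ is proto-differentiable, the right-hand side of (7) equals $\mathcal S(A)$ outside a meager set. If $F$ and the norms are semialgebraic, this exceptional set is semialgebraic of dimension less than $mn$.*

*Proof* The isomorphism $(x,y)\mapsto(x,y+Ax)$ transforms a normal $(u^*,-v^*)$ into $(u^*+A'v^*,-v^*)$. It is therefore enough to prove the identities and the inequality for $A=0$.

(i) By Theorem 1(ii), $1/\operatorname{creg}F$ is the least possible limit of $\|u_k^*\|_*$ along sequences satisfying

$$(u_k^*,-v_k^*)\in N_{\operatorname{gph}F}(x_k,y_k),\quad\|v_k^*\|_*=1,\quad0\ne x_k\to0,\quad y_k/\|x_k\|\to0.$$

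Passing to subsequences along which $x_k/\|x_k\|$, $v_k^*$ and $u_k^*$ converge, we see that this number is $\gamma_F(0)$. Now apply Theorems 2 and 3.

(ii) Let (2) hold, and let $(x_k,y_k)/t_k\to(u,v)$ with $(x_k,y_k)\in\operatorname{gph}F$ and $t_k\downarrow0$. Take $z_k\in Z$ nearest to $x_k$. A cluster point $z$ of $z_k/t_k$ satisfies $0\in H(z)$ and $\|u-z\|\le\kappa\|v\|$. This proves the known inequality $\operatorname{subreg}H\le\operatorname{subreg}F$.

In view of (6) and (i), it remains to exclude

$$\max\{\operatorname{subreg}H,\operatorname{creg}F\}<\kappa<\operatorname{subreg}F.$$

In that case there are $(x_k,y_k)\in\operatorname{gph}F$ with $t_k:=\|x_k\|\to0$ and $d(x_k,Z)>\kappa\|y_k\|$. By Lemma 2 and (3), $\delta t_k<\|y_k\|<t_k/\kappa$ for large $k$. So we may assume $(x_k,y_k)/t_k\to(u,v)\in\operatorname{gph}H$ with $v\ne0$. Choose $z\in H^{-1}(0)$ with $\|u-z\|<\kappa\|v\|$.

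We claim that $d(t_kz,Z)=o(t_k)$. This is clear if $z=0$. Otherwise, proto-differentiability gives $(z_k,w_k)\in\operatorname{gph}F$ with $(z_k,w_k)/t_k\to(z,0)$, and Lemma 2 gives $d(z_k,Z)\le\kappa\|w_k\|$ for large $k$. This proves the claim. We reach the contradiction

$$\kappa\|v\|\le\limsup_kd(x_k,Z)/t_k\le\|u-z\|<\kappa\|v\|.$$

(iii) Apply Theorem 3. In the semialgebraic case, $\{\mathcal S<\mathcal R\}$ is semialgebraic by the Tarski–Seidenberg theorem. Being meager, it has empty interior, and hence dimension less than $mn$. □

### 4.2 The linearization theorem

**Definition 2** We call $F$ *linearizable* if it is proto-differentiable and

$$N_{\operatorname{gph}F}(0;z)\subset N_{\operatorname{gph}DF}(z)\quad\text{for all }z\in\operatorname{gph}DF.$$

**Remark 2** The following mappings are linearizable.

(i) Mappings with convex graph. If $\zeta_k\in N_{\operatorname{gph}F}(t_kz_k)$, then $\zeta_k'(w-t_kz_k)\le0$ for all $w\in\operatorname{gph}F$. A limit $\zeta$ is therefore polar to $\operatorname{gph}DF$, and the choice $w=0$ gives $\zeta'z\ge0$. So $\zeta\in N_{\operatorname{gph}DF}(z)$.

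(ii) Mappings whose graph coincides near the origin with a closed cone. This includes finite unions of polyhedra, such as those in complementarity systems.

(iii) Sums of a linearizable mapping and a $C^1$ mapping $g$ with $g(0)=0$. Indeed, $(x,y)\mapsto(x,y+g(x))$ is a $C^1$ diffeomorphism, which transforms all the cones in Definition 2 through its derivative at the origin.

**Theorem 5** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be a linearizable closed-graph mapping and $H:=DF$. Consider the following sets, which depend only on $H$ and the norms:*

$$\Sigma_H:=\{A\mid\mathcal S_H(A)<\mathcal R_H(A)\},\qquad\Sigma_H^\infty:=\{A\mid\mathcal R_H(A)=+\infty\}.$$

(i) *The set $\Sigma_H$ is meager. If $A\notin\Sigma_H$, then $\mathcal S:\mathcal L\to[0,+\infty]$ is continuous at $A$, and for every higher-order term $g$,*

$$\operatorname{subreg}(F+A+g)=\operatorname{rob}(F+A)=\operatorname{subreg}(H+A).$$

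(ii) *If $\operatorname{gph}H$ is convex, then $\mathcal R(A)=\mathcal R_H(A)=\limsup_{B\to A}\mathcal S(B)$ for all $A$.*

(iii) *If $\operatorname{gph}H$ is convex, or if $H$ and the norms are semialgebraic, then $\Sigma_H\cup\Sigma_H^\infty$ is thin.*

*Proof* (i) The set $\Sigma_H$ is meager by Theorem 3. Since $N_{\operatorname{gph}H}(0;z)=N_{\operatorname{gph}H}(z)$, linearizability gives $\gamma_F\ge\gamma_H$. Theorem 4 then yields

$$\mathcal S_H\le\mathcal S\le\mathcal R\le\mathcal R_H=\max\{\mathcal S_H,1/\gamma_H\}.\tag{8}$$

The first function is lower semicontinuous and the last is upper semicontinuous. So $\mathcal S$ is continuous wherever they agree.

A higher-order term does not change the graphical derivative. By Theorems 4(ii) and 2(iii), $\operatorname{subreg}(F+A+g)$ lies between $\mathcal S_H(A)$ and $\mathcal R(A)$.

(ii) Let $(u,u^*,v^*)$ be admissible in the definition of $\gamma_H(A)$, and put $p:=u^*+A'v^*$. The vector $(u^*,-v^*)$ is polar to the convex cone $\operatorname{gph}H$ and orthogonal to $(u,-Au)$. Hence $p'u=0$ and, for every $B\in\mathcal L$,

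$$(p+B'v^*)'z\le0\quad\text{for all }z\in(H+A+B)^{-1}(0).$$

For such $z$ we get $(v^*)'Bu\le\|p+B'v^*\|_*\|u-z\|$. Since $Bu\in(H+A+B)(u)$, it follows that

$$(v^*)'Bu\le\mathcal S_H(A+B)\,(\|p\|_*+\|B\|)\,\|B\|\qquad(B\ne0).\tag{9}$$

The functional $B\mapsto(v^*)'Bu$ has norm one. Letting $B\to0$ along a ray on which this norm is attained gives

$$\limsup_{B\to A}\mathcal S_H(B)\ge1/\|p\|_*.$$

Together with the lower semicontinuity of $\mathcal S_H$, this shows that the upper limit is at least $\mathcal R_H(A)$. Now use (8) and the upper semicontinuity of $\mathcal R$.

(iii) *The set $\Sigma_H$.* In the semialgebraic case, apply Theorem 4(iii) to $H$. In the convex case we combine (9) with a covering argument familiar from the differentiability theory of convex functions (cf. [18]).

Fix a countable dense subset of the unit sphere of $\mathcal L^*$. Given $A\in\Sigma_H$, choose a rational $\alpha$ with $\mathcal S_H(A)<\alpha<1/\gamma_H(A)$. Next choose $(u,u^*,v^*)$ as above and a rational $\theta>0$ with $\alpha\|p\|_*\le1-3\theta$. Finally, choose $\ell$ in the dense subset within distance $\theta$ of $B\mapsto(v^*)'Bu$. By (9),

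$$\ell(B)\le(1-\theta)\|B\|\quad\text{whenever }\mathcal S_H(A+B)<\alpha\text{ and }\|B\|\le\theta/\alpha.$$

Group the points of $\Sigma_H$ according to $(\alpha,\theta,\ell)$, and divide each group into countably many pieces of diameter at most $\theta/\alpha$. Two points $A_1,A_2$ of one piece satisfy

$$|\ell(A_1-A_2)|\le(1-\theta)\|A_1-A_2\|.$$

Take $B_0$ with $\|B_0\|=\ell(B_0)=1$, and let $\Pi(B):=B-\ell(B)B_0$. Then $\|\Pi(A_1)-\Pi(A_2)\|\ge\theta\|A_1-A_2\|$. Each piece is therefore a Lipschitz image of a subset of the hyperplane $\ker\ell$.

*The set $\Sigma_H^\infty$.* If $A\in\Sigma_H^\infty$, then $\gamma_H(A)=0$. So there are $u\ne0$ and $v^*\ne0$ with

$$(u^*,-v^*)\in N_{\operatorname{gph}H}(u,v),\qquad Au=-v,\qquad A'v^*=-u^*.\tag{10}$$

We may fix indices $i,j$ with $u_i\ne0\ne v_j^*$, as well as the sign of $u_i$. Let $\zeta$ be the vector $(u^*,-v^*)$ with the coordinate $u_i^*$ deleted. Rescale so that $|u_i|=1$ and $\|\zeta\|_2=1$. We check that the resulting pairs $((u,v),\zeta)$ form an $(n+m-2)$-rectifiable set.

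In the convex case, let $Q$ be the slice of $\operatorname{gph}H$ at the fixed value of $u_i$, viewed in $\mathbb R^{n+m-1}$. Then $\zeta$ is a unit normal to $Q$. All pairs of a point of $Q$ and a unit normal at that point arise from the convex hypersurface $\{w\mid d_2(w,Q)=1\}$ through the Lipschitz map $w\mapsto(P_Qw,w-P_Qw)$. Here $d_2$ and $P_Q$ are the Euclidean distance and projection.

In the semialgebraic case, the graph of $N_{\operatorname{gph}H}$ has dimension at most $n+m$, by [10]. It is invariant under independent positive scalings of the point and of the normal. The two normalizations thus leave dimension at most $n+m-2$.

Finally, (10) determines $A$ from $((u,v),\zeta)$ and the $(m-1)(n-1)$ entries of $A$ outside row $j$ and column $i$. The formulae are rational, with only $u_i$ and $v_j^*$ in the denominators, and so they are locally Lipschitz. Since $(n+m-2)+(m-1)(n-1)=mn-1$, the set $\Sigma_H^\infty$ is thin. □

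The next consequence covers nonlinear semidefinite and second-order cone constraints.

**Corollary 2** *Let $K\subset\mathbb R^m$ be closed and convex, $\bar y\in K$ and $N:=N_K(\bar y)$. There is a thin set of $m\times n$ matrices with the following property. If $\varphi:\mathbb R^n\to\mathbb R^m$ is $C^1$, $\varphi(0)=\bar y$, and $J:=\nabla\varphi(0)$ lies outside this set, then*

$$\operatorname{subreg}(\varphi-K)=\operatorname{rob}(\varphi-K)=d_*\big(0,\operatorname{end}J'(N\cap\mathbb B_*)\big)^{-1}<+\infty.$$

*Proof* The mapping $F(x):=\varphi(x)-Jx-K$ is linearizable. Its derivative is the constant mapping $H(u)=-N^\circ$, where $N^\circ$ is the polar cone, and it does not depend on $\varphi$. Moreover,

$$d(0,(H+J)(u))=d(Ju,N^\circ)=\sigma_{J'(N\cap\mathbb B_*)}(u).$$

Apply Theorem 5 with $A=J$, and then Lemma 1. □

The next example shows that linearizability cannot be dropped.

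**Example 2** In Euclidean $\mathbb R^3$, let $F(x):=\max\{-x_1^2,\min\{x_2,x_1^2\}\}$. This function is semialgebraic and has derivative $H=0$ at the origin, so $\mathcal S_H(a')=1/\|a\|$ for $a\ne0$.

On the open set $\{|x_2|<x_1^2\}$, the function $F+a'$ is linear with gradient $a+e_2$, where $e_2=(0,1,0)'$. If $a_3\ne0$, it has zeros in this set arbitrarily close to the origin. Hence $\mathcal S(a')\ge1/\|a+e_2\|$. Rule (1) therefore fails on the open set $\{a_2<-1/2,\ a_3\ne0\}$.

In Theorems 3 and 5(i), "meager" cannot be replaced by "of measure zero".

**Example 3** Let $E\subset[0,1]$ be compact, nowhere dense and of positive measure. Let $\phi(s)$ be the measure of $E\cap[0,s]$. Put $F(x):=\{x_1\phi(x_2/x_1)\}$ if $x_1>0$ and $0\le x_2\le x_1$. Put $F(0):=\{0\}$, and $F(x):=\emptyset$ elsewhere in $\mathbb R^2$. The graph is a closed cone.

Fix $\theta\in(0,1)$ and put $\psi(s):=\phi(s)-\theta s$. For $A=(-c,-\theta)$ we have

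$$(F+A)(x_1,x_1s)=\{x_1(\psi(s)-c)\}.$$

Outside a null set $E_0\supset\{0,1\}$, the derivative of $\psi$ is $1-\theta$ on $E$ and $-\theta$ off $E$. The set $\psi(E_0)$ is null, whereas $\psi(E)$ has positive measure by the area formula. Let $c\in\psi(E)\setminus\psi(E_0)$. At every point of $\psi^{-1}(c)$ the derivative is nonzero, so this level set is finite and $\mathcal S(A)<+\infty$.

Take $s_0\in E$ with $\psi(s_0)=c$. The derivative is positive at $s_0$ and negative on intervals arbitrarily close to $s_0$. Hence $\psi$ has points of local extremum $s$ arbitrarily close to $s_0$.

Let $\tilde c$ tend to $\psi(s)$ from the side not attained near $s$. For the perturbation $(-\tilde c,-\theta)$, the residual at $(1,s)$ tends to zero, while its distance to the solution set does not. Thus $\mathcal S$ is unbounded near $A$, and $\mathcal R(A)=+\infty$. By Fubini's theorem, the Borel set $\{\mathcal S<+\infty=\mathcal R\}$ has positive measure.

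## 5 Semi-infinite systems

By a *continuous system* we mean

$$\{a_t'x\le b_t,\ t\in T\},\tag{11}$$

where $T$ is a compact metric space and $t\mapsto(a_t,b_t)\in\mathbb R^n\times\mathbb R$ is continuous. The reference solution is $0$, so $b\ge0$. We assume that $I:=\{t\mid b_t=0\}$ is nonempty, since otherwise the modulus is zero.

The associated mapping is $\mathcal G(x):=a'x-b+\mathcal C_+(T)$. It takes values in the space $\mathcal C(T)$ with the supremum norm, whose nonnegative cone is $\mathcal C_+(T)$. Its linear perturbations are exactly the continuous perturbations of $a$.

The *active hull* of (11) is $C:=\operatorname{conv}\{a_t\mid t\in I\}$. Define

$$C^0:=\{c\in C\mid c'u=0=\sigma_C(u)\text{ for some }u\ne0\},$$

$$\rho(C):=d_*(0,\operatorname{end}C),\qquad\rho_0(C):=d_*(0,C^0\cup\operatorname{end}C).$$

For finite systems, the subregularity modulus is $1/\rho(C)$ and the robust modulus is $1/\rho_0(C)$; see [3].

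**Theorem 6** *Let (11) be a continuous system with active hull $C$.*

(i) *We have*

$$1/\rho(C)\le\operatorname{subreg}\mathcal G\le\operatorname{rob}\mathcal G=\limsup_{A\to0}\operatorname{subreg}(\mathcal G+A)=1/\rho_0(C).$$

(ii) *Each of $1/\rho(C)$ and $1/\rho_0(C)$ is the subregularity modulus of some continuous system with active hull $C$. Thus $C$ determines the modulus if and only if $\rho(C)=\rho_0(C)$.*

(iii) *There is a thin subset of $\mathbb R^n$, depending only on $C$ and the norm, such that for every $p$ outside it the system $\{(a_t+p)'x\le b_t,\ t\in T\}$ has modulus*

$$d_*\big(0,\operatorname{end}\operatorname{conv}\{a_t+p\mid t\in I\}\big)^{-1}<+\infty.\tag{12}$$

*At such a system, the modulus is continuous with respect to all continuous perturbations of the left-hand side.*

*Proof* Put $f(x):=\max_{t\in T}(a_t'x-b_t)$ and $F(x):=f(x)+\mathbb R_+$. The mapping $F+p'$ has the same solutions and residuals as the system shifted by $p$.

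The graph of $F$ is convex, and its derivative is $H(u)=\sigma_C(u)+\mathbb R_+$. Lemma 1 gives $\mathcal S_H(p')=1/\rho(C+p)$. The subdifferential of $\sigma_C$ at $u$ is $\{c\in C\mid c'u=\sigma_C(u)\}$, so $\gamma_H(p')=d_*(0,(C+p)^0)$. Consequently,

$$\mathcal S_H(p')=1/\rho(C+p),\qquad\mathcal R_H(p')=1/\rho_0(C+p).\tag{13}$$

(i) By (8), (13) and Theorem 5(ii), the assertion holds when only common shifts are admitted. To admit all perturbations, it suffices by (6) to prove

$$\operatorname{creg}\mathcal G\le1/d_*(0,C^0).$$

We use the following result [4, Theorem 2.1 and Corollary 3.2]: for $(x,y)\in\operatorname{gph}\mathcal G$,

$$1/\operatorname{reg}\mathcal G(x,y)=d_*\big(0,\operatorname{conv}\{a_t\mid a_t'x-b_t=y(t)\}\big).$$

Assume $\operatorname{creg}\mathcal G>0$. There are $(x_k,y_k)\in\operatorname{gph}\mathcal G\cap\Gamma_{1/k}$, and points $c_k$ of the corresponding convex hulls, with $\|c_k\|_*\to1/\operatorname{creg}\mathcal G$. Write $c_k$ as a convex combination of $n+1$ vectors $a_{t_{k,i}}$ whose indices are active at $(x_k,y_k)$. Passing to a subsequence, assume that the weights converge, $t_{k,i}\to t_i$, and $x_k/\|x_k\|\to u$.

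For $t\in I$ we have $a_t'x_k\le y_k(t)$, whence $\sigma_C(u)\le0$. On the other hand,

$$a_{t_{k,i}}'x_k-y_k(t_{k,i})=b_{t_{k,i}}\ge0.$$

This gives $t_i\in I$ and, after division by $\|x_k\|$, also $a_{t_i}'u\ge0$. Thus $\lim_kc_k\in C^0$, as required.

(ii) By Lemma 1, the system $\{c'x\le0,\ c\in C\}$ has modulus $1/\rho(C)$. Suppose $\rho_0(C)<\rho(C)$. The set $C^0$ is compact, so there are $c_0\in C$ and $u\ne0$ with

$$\|c_0\|_*=\rho_0(C),\qquad c_0'u=0=\sigma_C(u).$$

Choose $\xi$ with $\xi'u=1$, and add to the system the inequalities

$$(c_0+\tau\xi)'x\le\tau^2/2,\qquad\tau\in[0,1].$$

The active hull is unchanged. For $\tau\in(0,1]$, the point $\tau u$ has residual $\tau^2/2$. Its distance to the feasible set is at least $\tau^2/(2\|c_0+\tau\xi\|_*)$. Letting $\tau\downarrow0$ shows that the modulus is at least $1/\rho_0(C)$, and equality follows from (i).

(iii) By (13) and Theorem 5(iii), $\rho(C+p)=\rho_0(C+p)>0$ outside a thin set. Formula (12) then follows from (i).

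As a function of $a$, the lower bound in (i) is the modulus of $\{a_t'x\le0,\ t\in I\}$. It is lower semicontinuous by the argument at the start of Sect. 4, which uses only $\dim X<\infty$. The upper bound is a robust modulus, and so it is upper semicontinuous. Continuity follows wherever the two bounds agree. □

## 6 Radii

Following [3], let $\operatorname{rad}_{\rm rob}F:=\inf\{\|A\|\mid\mathcal R(A)=+\infty\}$. The next theorem shows that linear perturbations recover the smooth radius of [6] once uniformity is required. Its second part extends [3, Theorem 6].

**Theorem 7** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph. Then*

$$\operatorname{rad}_{\rm rob}F=\inf\big\{\|B\|\ \big|\ (B'v^*,-v^*)\in N_{\operatorname{gph}F}(0;(u,Bu)),\ \|u\|=\|v^*\|_*=1\big\}.$$

*This is also the infimum of $\|\nabla g(0)\|$ over the $C^1$ mappings $g$ with $g(0)=0$ for which $F+g$ is not subregular. If $\operatorname{gph}F$ is convex, then*

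$$\operatorname{rad}_{\rm rob}F=\frac1{\min\{\operatorname{reg}F(0,0),\ \operatorname{ssubreg}F\}}.$$

*Proof* The first formula is Theorem 4(i) with $B=-A$. Its right-hand side equals the stated $C^1$ radius by [6, Theorem 3.2].

Let the graph be convex, and put $K:=\operatorname{gph}DF$ and $L_A:=\{(x,-Ax)\mid x\in\mathbb R^n\}$. By Theorem 1(ii), $F+A$ is metrically regular exactly when $K+L_A=\mathbb R^{n+m}$. It is strongly subregular exactly when $K\cap L_A=\{0\}$.

These conditions define two open subsets of $\mathcal L$, which are either disjoint or equal. Indeed, suppose both hold for some $A$. For $z\in K$, write $-z=z_1+l$ with $z_1\in K$ and $l\in L_A$. Then $z+z_1\in K\cap L_A$, so $-z\in K$. Hence $K$ is a subspace of dimension $m$, and the two conditions are equivalent for every $A$.

By Corollary 1 and connectedness, any open ball on which $\mathcal R$ is finite lies in one of the two sets. The distances from $0$ to their complements are $1/\operatorname{reg}F(0,0)$ and $1/\operatorname{ssubreg}F$, by the radius theorems of [7, 8]. □

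We now turn to continuity. After a random shift, formula (12) can be evaluated from inexact data, with an error bound that does not depend on the number of inequalities.

**Theorem 8** *Let $\mathbb R^n$ carry the Euclidean norm, and let $C\subset\mathbb B$ be nonempty, compact and convex. Let $\varepsilon>0$, $\theta\in(0,1]$ and $\omega\in(0,1/\sqrt n\,]$, and let $p$ be uniformly distributed on $[-\omega,\omega]^n$. With probability at least*

$$1-\frac{64\,n\,\varepsilon}{\theta^3\omega},$$

*every continuous system whose active hull is within Hausdorff distance $\varepsilon$ of $C+p$ satisfies*

$$\big|1/\operatorname{subreg}\mathcal G-\rho(C+p)\big|\le10\theta.$$

*Proof* We may assume $\varepsilon\le\theta$, since otherwise the bound is vacuous. Divide each edge of the cube into $\lceil\omega\sqrt n/\theta\rceil$ equal parts. The resulting subcubes have side $r\ge\theta\omega$, and each lies within distance $\theta$ of its center.

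Fix a subcube $Q$ with center $q$. For $\lambda\ge0$, let $K_\lambda$ be the closed convex set of those $p\in\mathbb R^n$ such that

$$\theta(c+p)'u\le\sigma_C(u)-c'u+4\varepsilon\tag{14}$$

for all unit vectors $u$ and all $c\in C$ with $\|c+q\|\le\lambda$. Put $\eta:=8\varepsilon/\theta$. Let $p\in Q$, and let $D$ be any compact convex set within Hausdorff distance $\varepsilon$ of $C+p$.

*Step 1. If $p\notin K_\lambda$, then $\rho(D)\le(1+\theta)(\lambda+2\theta)$.* Take $(c,u)$ violating (14), and $e\in D$ with $\|e-c-p\|\le\varepsilon$. Then

$$\theta e'u>\sigma_C(u)-c'u+3\varepsilon\ge\sigma_D(u)-e'u\ge0.$$

So $e\ne0$, and $\mu e\in D$ implies $\mu\le1+\theta$. The point of $\operatorname{end}D$ on the ray through $e$ has norm at most $(1+\theta)\|e\|$, and $\|e\|\le\lambda+2\theta$.

*Step 2. If $p+\eta\mathbb B\subset K_\lambda$, then $\lambda<2$ and $\rho_0(D)\ge\lambda-2\theta$.* The set $D^0\cup\operatorname{end}D$ is nonempty. Each of its points $e$ satisfies $e'u=\sigma_D(u)\ge0$ for some unit vector $u$. For points of the end set, this follows by supporting $[0,1]D$ at $e$.

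Take $c\in C$ with $\|c+p-e\|\le\varepsilon$. Then $(c+p)'u\ge-\varepsilon$ and $\sigma_C(u)-c'u\le2\varepsilon$. If $\|c+q\|\le\lambda$, inequality (14) at $p+\eta u$ would give $7\varepsilon\le6\varepsilon$. Hence $\lambda<\|c+q\|\le2$, and $\|e\|\ge\lambda-2\theta$.

*Step 3. The exceptional shifts.* Call $p\in Q$ *bad* if, for some $j\in\{0,\dots,\lceil2/\theta\rceil\}$, it belongs to $K_{j\theta}$ but $p+\eta\mathbb B\not\subset K_{j\theta}$.

For fixed $j$, such points lie in $K_{j\theta}\cap Q$, within distance $\eta$ of its boundary. Surface area is monotone under inclusion of convex bodies, so by the coarea formula they occupy volume at most $2nr^{n-1}\eta$. There are at most $4/\theta$ values of $j$. The proportion of bad points in $Q$ is therefore at most

$$\frac4\theta\cdot\frac{2n\eta}r\le\frac{64\,n\,\varepsilon}{\theta^3\omega}.$$

Suppose $p$ is not bad. By Step 2, there is a least $j\le\lceil2/\theta\rceil$ with $p\notin K_{j\theta}$. Apply Step 1 to $j\theta$ and, if $j\ge1$, Step 2 to $(j-1)\theta$. Since $(j-1)\theta<2$, we obtain

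$$(j-3)\theta\le\rho_0(D)\le\rho(D)\le(1+\theta)(j+2)\theta\le(j+7)\theta.$$

This holds for all admissible $D$, including $C+p$. Theorem 6(i) completes the proof. □

## 7 Conclusions and further research

For a proto-differentiable closed-graph mapping in finite dimensions, the main identities are summarized below. Here $g$ ranges over the higher-order terms.

$$\begin{aligned}
\operatorname{subreg}DF\ \le\ \operatorname{subreg}F\ \le\ \operatorname{rob}F&=\max_g\ \operatorname{subreg}(F+g)\\
&=\max\{\operatorname{subreg}F,\ \operatorname{creg}F\}\\
&=\max\{\operatorname{subreg}DF,\ 1/\gamma_F(0)\}.
\end{aligned}$$

We close with some comments on their scope.

- The first two equalities hold for all closed-graph mappings between Banach spaces. In the same generality, the second inequality becomes an equality after a Baire-generic linear perturbation. Example 3 shows that the exceptional set can have positive measure.
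- For convex-graph mappings and $C^1$ conic systems in finite dimensions, both inequalities become equalities between finite numbers outside a thin set of linear perturbations. Example 2 shows that the first inequality can remain strict on an open set for a general semialgebraic mapping.
- Theorem 6 answers the question of [3, Remark 2] after almost every common shift, not at every system. When $\rho_0(C)<\rho(C)$, any exact formula must use more than the active hull.
- The exact radius of continuous subregularity, also asked for in [3], is not computed here. Theorem 8 gives instead, with high probability, a radius within which the reciprocal of the modulus changes by at most a prescribed amount. We do not know whether a bound polynomial in the dimensions holds for general convex-graph mappings.

## References

1. Borwein, J.M., Moors, W.B.: Stability of closedness of convex cones under linear mappings. J. Convex Anal. **16**, 699–705 (2009)
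2. Camacho, J.: Calmness modulus of parameterized convex constraint systems: exact closed-form formulas via second-order admissibility. arXiv:2611.06224 (2026)
3. Camacho, J., Cánovas, M.J., López, M.A., Parra, J.: Robust and continuous metric subregularity for linear inequality systems. Comput. Optim. Appl. **86**, 967–988 (2023)
4. Cánovas, M.J., Dontchev, A.L., López, M.A., Parra, J.: Metric regularity of semi-infinite constraint systems. Math. Program. **104**, 329–346 (2005)
5. Cánovas, M.J., Henrion, R., López, M.A., Parra, J.: Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. J. Optim. Theory Appl. **169**, 925–952 (2016)
6. Dontchev, A.L., Gfrerer, H., Kruger, A.Y., Outrata, J.V.: The radius of metric subregularity. Set-Valued Var. Anal. **28**, 451–473 (2020)
7. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Am. Math. Soc. **355**, 493–517 (2003)
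8. Dontchev, A.L., Rockafellar, R.T.: Regularity and conditioning of solution mappings in variational analysis. Set-Valued Anal. **12**, 79–109 (2004)
9. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. Springer, New York (2009)
10. Drusvyatskiy, D., Lewis, A.S.: Semi-algebraic functions have small subdifferentials. Math. Program. **140**, 5–29 (2013)
11. Gfrerer, H.: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. **21**, 1439–1474 (2011)
12. Gfrerer, H., Kruger, A.Y.: Radius theorems for subregularity in infinite dimensions. Comput. Optim. Appl. **86**, 1117–1158 (2023)
13. Gfrerer, H., Mordukhovich, B.S.: Robinson stability of parametric constraint systems via variational analysis. SIAM J. Optim. **27**, 438–465 (2017)
14. Hu, H.: Characterizations of the strong basic constraint qualifications. Math. Oper. Res. **30**, 956–965 (2005)
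15. Ioffe, A.D.: Variational Analysis of Regular Mappings. Springer, Cham (2017)
16. Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. Math. Program. **171**, 463–487 (2018)
17. Ngai, H.V., Kruger, A.Y., Théra, M.: Stability of error bounds for semi-infinite convex constraint systems. SIAM J. Optim. **20**, 2080–2096 (2010)
18. Preiss, D., Zajíček, L.: Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions. Rend. Circ. Mat. Palermo (2) Suppl. **3**, 219–223 (1984)
19. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
20. Zheng, X.Y., Ng, K.F.: Perturbation analysis of metric subregularity for multifunctions. SIAM J. Optim. **31**, 2429–2454 (2021)
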